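\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\He}{\operatorname{He}}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cH}{\mathcal{H}}
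\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cZ}{\mathcal{Z}}

\title{Every Analytic Germ Below the Gaussian Curve\\Is a Scalar MMSE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\mmse_X(s)$ be the minimum mean-square error in estimating a real random
variable $X$ from $\sqrt{s}X+Z$, with $Z$ an independent standard Gaussian.
We determine which analytic functions occur as $\mmse_X$ near zero
signal-to-noise ratio.  A germ $g$ with $g(0)=\sigma^2>0$ occurs if and only
if $g(s)\leq\sigma^2/(1+\sigma^2s)$ for small $s>0$.  The same bound is the
only constraint on a formal zero-SNR expansion.  We also prove that the inputs
whose MMSE is a rational function on all of $[0,\infty)$ are dense in every
Wasserstein space of finite order.  In contrast, Zhang proved that a
sub-Gaussian input with analytic or rational MMSE is Gaussian.  No moment
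condition of finite order can therefore replace the tail hypothesis in that
theorem.

The construction starts from a power-law tail that produces the prescribed
leading deviation from the Gaussian curve.  The remaining error is removed by
cutting narrow wells into the tail.  For a well with profile $w+x^{2m}$, the
entropy along the heat flow is holomorphic up to an angle close to $\pi/m$,
and an explicit Mellin transform shows that errors holomorphic in a slightly
larger angle can be synthesized from such wells.  An iteration with
$m\to\infty$ gives exact equality.
\end{abstract}

\tableofcontents

\section{Introduction}

A real random variable $X$ of finite variance is observed through the channel
\[
    Y_s=\sqrt{s}\,X+Z,\qquad s\geq0,
\]
where $Z\sim N(0,1)$ is independent of $X$.  The minimum mean-square error and
the mutual information,
\[
    \mmse_X(s)=\E\bigl[(X-\E[X\mid Y_s])^2\bigr],
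    \qquad I_X(s)=I(X;Y_s),
\]
satisfy $I_X'=\frac12\mmse_X$ \cite{GSV}.  The MMSE is continuous on
$[0,\infty)$ and starts at $\sigma^2=\Var(X)$.  Comparison with the best
linear estimator gives
\begin{equation}
    \mmse_X(s)\leq\frac{\sigma^2}{1+\sigma^2s},
    \label{eq:gaussian-bound}
\end{equation}
with equality for Gaussian inputs \cite{GWSV}.

Earlier work suggests that MMSE curves are tightly constrained near $s=0$.
When enough moments exist, the Taylor coefficients at zero are specific
polynomials in the cumulants of $X$ \cite{PV,GWSV,Ledoux,MPS}.  Zhang
\cite{Zhang} showed that if $\E e^{\beta X^2}<\infty$ for some $\beta>0$ and
$X$ is not Gaussian, then the complex zeros of the moment-generating function
make this Taylor series diverge.  In that class, the Gaussian curves are thus
the only MMSE functions analytic at zero, and the only rational ones.  Zhang
asked how far the tail hypothesis can be weakened.

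Behind this question lies an inverse problem: which analytic functions are
MMSE curves near zero?  We solve it, and find that \eqref{eq:gaussian-bound}
is the only obstruction.

\begin{theorem}[Realization of analytic germs]
\label{thm:main}
Let $g$ be real analytic near $s=0$, with $g(0)=\sigma^2>0$.  There are an
input $X$ and an $\varepsilon>0$ such that $\mmse_X=g$ on $[0,\varepsilon]$ if
and only if
\[
    g(s)\leq\frac{\sigma^2}{1+\sigma^2s}\qquad\text{for all small }s>0.
\]
More generally, let $g$ be holomorphic in a sector
$\{0<|s|<r,\ |\arg s|<\theta\}$ and real on the positive axis.  Suppose that,
as $s\to0$ in the sector,
\begin{equation}
    g(s)=\frac{\sigma^2}{1+\sigma^2s}-c\,s^{k-1}+O(s^k)
    \label{eq:germ}
\end{equation}
with $\sigma^2>0$, $c>0$ and an integer $k\geq2$.  Then $g=\mmse_X$ on some
$[0,\varepsilon]$, where $X$ has a positive density and $\E|X|^p<\infty$ for
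every $0<p<2k$.
\end{theorem}

For instance, some input has MMSE exactly equal to $1-2s$ on an interval
$[0,\varepsilon]$.  Our second theorem is global in the SNR.

\begin{theorem}[Density of rational MMSE curves]
\label{thm:density}
Let $2\leq p<\infty$, and equip the laws on $\R$ having a finite $p$th moment
with the Wasserstein distance of order $p$.  The following sets are dense:
\begin{enumerate}[label=(\roman*)]
\item for any given $s_0>0$, the laws whose MMSE is a polynomial on $[0,s_0]$;
\item the non-Gaussian laws whose MMSE is a rational function on $[0,\infty)$.
\end{enumerate}
\end{theorem}

The rational functions can be very simple.  For each integer $k\geq2$ and all
small $\varepsilon>0$, there is an input with finite moments of all orders
below $2k$ such that
\begin{equation}
    \mmse_X(s)=\frac1{1+s}-\varepsilon\frac{s^{k-1}}{(1+s)^{k+1}}
    \qquad\text{for every }s\geq0.
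    \label{eq:explicit}
\end{equation}
Hence the analytic and rational rigidity statements of \cite{Zhang} fail under
every hypothesis of the form $\E|X|^p<\infty$.  Theorem~\ref{thm:main} also
classifies zero-SNR expansions, convergent or not.

\begin{corollary}[Classification of zero-SNR expansions]
\label{cor:formal}
A real formal series $\sum_{n\geq0}g_ns^n$ with $g_0=\sigma^2>0$ is the
asymptotic expansion at zero of an MMSE function if and only if either
$g_n=(-1)^n\sigma^{2n+2}$ for all $n$, or $g_n<(-1)^n\sigma^{2n+2}$ at the
first index where the two differ.
\end{corollary}

\begin{corollary}[Imitation of bounded inputs]
\label{cor:bounded}
For every bounded nonconstant $X$ there are an input $X'$ with a positive
density and an $\varepsilon>0$ such that $\mmse_{X'}=\mmse_X$ on
$[0,\varepsilon]$.  If $\tau\geq1/\varepsilon$ and $Z'$ is an independent
standard Gaussian, then $X+\sqrt\tau Z'$ and $X'+\sqrt\tau Z'$ have the same
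MMSE at every SNR, and their laws are not related by translation or
reflection.
\end{corollary}

The closest earlier construction is due to Lara Benitez \cite{LB}, who
disproved the MMSE conjecture of \cite{GWSV} by producing two incongruent
atomic laws with the same MMSE.  Several features of our method appear there.
Errors are treated as functions of $\log s$ and are cancelled iteratively by
distant dilated copies of model measures.  High frequencies come from models
whose MMSE has singularities close to the real axis, and holomorphy in a sector
is proved by confining the Gaussian phases to a half-plane.  In \cite{LB} both
laws are modified at each step, corrections of either sign are obtained by
exchanging atoms between them, and the common curve is not prescribed.  Here
the curve is given in advance and there is only one law.  We must therefore
account for the whole effect of the added tail, and every correction has the
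same sign.  We handle the sign by keeping a positive deficit at each stage, as
in Nash's construction of isometric embeddings \cite{Nash}.  The cancellation
of singularities by infinitely many smaller ones is in the spirit of Wolff's
series \cite{Wolff}.

There are three steps.  First, a density with tail
$|x|^{-2k-1}(\log|x|)^{k-1}$ lowers the mutual information by a constant
multiple of the \emph{integer} power $s^k$.  After lower-order adjustments,
such a density matches the target up to a positive deficit
$s^k(\log(1/s))^{-A}$, with $A$ large.  Second, a narrow well cut into the
tail lowers the mutual information further and changes no moment.  For the
profile $w+x^{2m}$, a single angle $\pi/m$ governs both the holomorphy of this
effect and the class of errors that it can cancel.  Third, because these two
angles nearly agree, the order $m$ can be increased by a factor close to one
at each stage, while the error decreases like $e^{-m^3}$.

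Section~\ref{sec:seeds} introduces the initial densities, whose estimates are
proved in Appendix~\ref{app:seeds}.  Sections~\ref{sec:wells}
and~\ref{sec:synthesis} study wells in a flat background, and
Section~\ref{sec:insertion} places them in the tail.  The iteration is carried
out in Section~\ref{sec:correction}, and the results above are deduced in
Section~\ref{sec:completion}.

\paragraph{Notation.}
We always write $t=1/s=e^\lambda$.  For $\Re t>0$, put
$\phi_t(x)=(2\pi t)^{-1/2}e^{-x^2/(2t)}$ and $P_tf=f*\phi_t$, an entire
function of $x$, and let $\phi=\phi_1$.  Logarithms are principal, and
$\Phi(z)=z\log z$.  Half-strips are denoted by
\[
    S(a,\theta)=\{\lambda\in\C:\Re\lambda>a,\ |\Im\lambda|<\theta\}.
\]
A holomorphic function is called real if it is real on the real axis.  We fix
an integer $k\geq2$ and set
\[
    B=128k,\qquad A=(8k+4)B,\qquad \eta=\frac1{400k},
\]
\[
    \theta_m^\pm=\frac{(1\pm\eta)\pi}m,\qquad
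    \theta_m=\frac{(1-\eta/2)\pi}m.
\]
Errors are measured against the weight
\[
    v(\lambda)=\bigl(L^2+(\Re\lambda)^2\bigr)^{-A/2},\qquad L\geq A,
\]
which satisfies $v(\nu)\leq v(\lambda)e^{|\Re(\lambda-\nu)|/2}$.  The positive
constants $c,C$ may change from line to line.  They never depend on $m$ or
$L$.

\section{Normalization and power-law seeds}
\label{sec:seeds}

Since $\mmse_{aX}(s)=a^2\mmse_X(a^2s)$, it suffices to prove
Theorem~\ref{thm:main} for $\sigma=1$.  If $X$ has density $F$, we write
$I_F=I_X$, so that
\begin{equation}
    I_F(1/t)=-\int_\R\Phi(P_tF(x))\dd x-\frac12\log(2\pi et).
    \label{eq:entropy}
\end{equation}
The same formula holds for a general law, and the semigroup property gives
\begin{equation}
    I_{X+\sqrt\tau Z'}(s)
    =\frac12\log(1+\tau s)+I_X\!\left(\frac{s}{1+\tau s}\right).
    \label{eq:add-noise}
\end{equation}

For complex $t$ we need a contour on which $P_tF$ does not vanish.  Let
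$|\arg t|\leq\pi/4$ and $\Lambda=\log(e+|t|)$.  The contour $\Gamma_t$, run
from left to right, consists of the segment $\sqrt t\,[-\Lambda,\Lambda]$, the
two real rays $|x|\geq\sqrt{|t|}\,\Lambda$, and the two short arcs of the
circle $|x|=\sqrt{|t|}\,\Lambda$ that join them.  On this contour,
\begin{equation}
    (\Im x)^2\leq|t|\Lambda^2,\qquad |x|\leq2|\Re x|.
    \label{eq:contour}
\end{equation}

\begin{lemma}[Continuation of the mutual information]
\label{lem:continuation}
Let $F\leq C(1+|x|)^{-4}$ be a probability density and let $\theta\leq\pi/4$.
Suppose that $P_tF(x)\notin(-\infty,0]$ for $\lambda\in S(a,\theta)$ and
$x\in\Gamma_t$.  Then \eqref{eq:entropy}, with $\Gamma_t$ in place of $\R$,
extends $I_F(e^{-\lambda})$ holomorphically to $S(a,\theta)$.
\end{lemma}

\begin{proof}
For $t$ near $t_0$, Cauchy's theorem allows us to replace $\Gamma_t$ by
$\Gamma_{t_0}$.  On the real rays, $P_tF(x)=O(|x|^{-4})$ locally uniformly in
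$t$, so the integral is holomorphic.  For real $t$ we have $\Gamma_t=\R$.
\end{proof}

A \emph{seed} is a bounded probability density $f$, bounded away from zero on
compact sets, such that for all large $|x|$
\begin{equation}
    f(x)=|x|^{-2k-1}W(\log x^2),\qquad
    W(\lambda)=\lambda^{k-1}\sum_{j=0}^{2A+2}W_j(\log\lambda)\lambda^{-j}.
    \label{eq:seed}
\end{equation}
Here $W_0$ is a positive constant and the other $W_j$ are real polynomials.

\begin{proposition}[Seeds]
\label{prop:seed}
For every $b>0$, the function $W$ can be chosen with the following property.
If $f$ is a seed with this tail and $a_*\in\R$, then for all sufficiently small
$\theta>0$:
\begin{enumerate}[label=(\roman*)]
\item For $\lambda\in S(a_*,\theta)$ and $x\in\Gamma_t$,
\[
    \Re P_tf(x)\geq c\,(e+|x|+|t|)^{-2k-1},\qquad |P_tf(x)|\leq C.
\]
\item There is a real polynomial $\Pi_f$ of degree at most $k$ such that,
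uniformly as $\Re\lambda\to\infty$ in $S(a_*,\theta)$,
\[
    I_f(s)=\Pi_f(s)-bs^k+s^k\lambda^{-A}(1+o(1)).
\]
If the moments of $f$ of order less than $2k$ are those of $N(0,1)$, then
$\Pi_f$ is the Taylor polynomial of degree $k$ of $\frac12\log(1+s)$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:seeds}.  The exponent in \eqref{eq:seed} has
a simple explanation.  At a large time $t$, the tail overtakes the Gaussian
bulk of $P_tf$ near $x_t=\sqrt{2kt\log t}$.  Its leading contribution to the
relative entropy with respect to the Gaussian is then
\[
    2\int_{x_t}^\infty f(x)\,\frac{x^2-x_t^2}{2t}\dd x
    \sim\frac{W_0}{(k-1)(2k)^k}\,t^{-k},
\]
in which the logarithms have cancelled.

\section{Wells in a flat background}
\label{sec:wells}

In this section and the next, $m$ is a large integer, and all constants and
thresholds depend only on $k$.

Put $c_\eta=\sin(\eta\pi/10)$.  Fix a real function $\kappa$, supported in
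$[2,\infty)$, with
\[
    \int\kappa=1,\qquad \int x^j\kappa(x)\dd x=0\quad(j\geq1),\qquad
    |\kappa(x)|\leq\min\bigl\{c_\eta/16,\ Ce^{-c|x|^{1/4}}\bigr\}.
\]
One may take $\kappa(x)=R^{-1}\kappa_0(x/R)$ with $R$ large, where
\[
    \kappa_0(x)=\frac{e}{\pi x}\,
    \Im\exp\bigl(-e^{-i\pi/4}(x-1)^{1/4}\bigr),\qquad x\geq1,
\]
is Stein's extension kernel \cite[Chapter~VI, \S3.2]{Stein}.  Define
\[
    u(x)=\min\{x^{2m},1\},\qquad U=u+(1-u)*\kappa,\qquad q_m=1-U.
\]
All moments of $q_m$ vanish, including its integral, and
$|q_m(x)|\leq Ce^{-c|x|^{1/4}}$.  The function $(1-u)*\kappa$ is supported in
$[1,\infty)$, so
\begin{equation}
    U(x)=x^{2m}\ \text{ on }[-1,1],\qquad |U-u|\leq\tfrac18c_\eta\,u.
    \label{eq:U}
\end{equation}
We write $U_t=P_tU$ and $h_t(x)=\E(x+\sqrt t\,Z)^{2m}$.

\begin{lemma}[Dissipation]
\label{lem:decay}
For $|\arg t|\leq\pi/4$ and $z\in\C$,
\[
    |P_tq_m(z)|\leq
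    C\exp\left(C\frac{(\Im z)^2}{|t|}-c\,(|\Re z|+|t|)^{1/8}\right).
\]
\end{lemma}

\begin{proof}
For real $x,y$ we have
\begin{equation}
    |\phi_t(x+iy)|\leq C|t|^{-1/2}e^{(Cy^2-cx^2)/|t|}.
    \label{eq:kernel}
\end{equation}
Let $z=x$ be real.  Splitting the convolution at distance $|x|/2$ gives
$|P_tq_m(x)|\leq Ce^{-c|x|^{1/4}}+Ce^{-cx^2/|t|}$, which suffices when
$|t|\leq\max\{1,|x|\}$.  For $|t|\geq1$, subtract from $\phi_t(x-\cdot)$ its
Taylor polynomial of degree $n-1$.  Cauchy's estimate for $\phi_t^{(n)}$ and
the bound $\int|\xi|^n|q_m(\xi)|\dd\xi\leq C^{n+1}n^{4n}$ give
$|P_tq_m(x)|\leq C(Cn^4/\sqrt{|t|})^n$.  Taking $n$ to be a small multiple of
$|t|^{1/8}$ completes the real case.  For complex $z$, write
$P_t=P_{t/2}P_{t/2}$ and use \eqref{eq:kernel} and the same splitting.
\end{proof}

The function $w+h_t(0)=w+(2m-1)!!\,t^m$ vanishes on the ray $\arg t=\pi/m$
when $w>0$.  The next lemma shows that nothing goes wrong in a slightly
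smaller sector.

\begin{lemma}[The zero-free sector]
\label{lem:cone}
Let $|\arg t|\leq\theta_m$, $x\in\R$, $w\geq0$, and
$\varrho=\max\{x^2,|t|\}$.  Then
\begin{align*}
    \dist\bigl(w+U_t(x),(-\infty,0]\bigr)&\geq c\,(w+\min\{1,\varrho^m\}),\\
    \dist\bigl(w+h_t(x),(-\infty,0]\bigr)&\geq c\,(w+\varrho^m).
\end{align*}
\end{lemma}

\begin{proof}
By conjugation we may assume $\alpha=\arg t\geq0$.  With
$t'=|t|/\cos\alpha$,
\[
    P_tu(x)=(1-i\tan\alpha)^{1/2}\,
    \E\bigl[u(x+\sqrt{t'}Z)\,e^{i(\tan\alpha)Z^2/2}\bigr].
\]
Since $u$ is even, take $x\geq0$ in estimating this expression.  On $z>0$, the
ratio $u(x+\sqrt{t'}z)/z^{2m}$ is nonincreasing, and
$u(x-\sqrt{t'}z)\leq u(x+\sqrt{t'}z)$.  Consider the probability density
proportional to $u(x+\sqrt{t'}z)\phi(z)$.  Under it, the event
$z^2/2>(1+\eta/4)m$ therefore has probability at most
$2\Pp\{\Gamma>(1+\eta/4)m\}$, where $\Gamma$ is a gamma variable of shape
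$m+\frac12$ and scale one.  This tends to zero as $m\to\infty$.

Outside that event the phase lies in $[0,(1-\eta/5)\pi]$.  Put
$\omega=e^{-i(1-\eta/5)\pi/2}$.  Then $\Re(\omega e^{i\varphi})\geq c_\eta$
for every $\varphi$ in this interval.  For large $m$ we obtain
$\Re(\omega P_tu)\geq\frac34c_\eta P_{t'}u$ on $\R$, and \eqref{eq:U} yields
\[
    \Re\bigl(\omega(w+U_t)\bigr)\geq c_\eta w+\tfrac12c_\eta P_{t'}u.
\]
Now $\Re(\omega z)\leq0$ for $z\leq0$, and
$P_{t'}u(x)\geq\Pp\{Z\geq1\}\min\{1,\varrho^m\}$.  This proves the first
bound.  The same argument with $x^{2m}$ in place of $u$ proves the second.
\end{proof}

For a \emph{floor} $0<w\leq\frac12$, the function
$1-q_m/(1+w)=(w+U)/(1+w)$ is a well in the constant background $1$.  We record
its entropy, with a convenient normalization, as
\[
    \cH_{m,w}(\lambda)=t^k\int_\R J(w,U_t(x))\dd x,\qquad
    J(w,z)=(w+z)\log\frac{w+z}{1+w}+1-z.
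\]
For bounded $z$ we have $|J(w,z)|\leq C|1-z|$.  By the two lemmas,
$\cH_{m,w}$ is holomorphic for $|\Im\lambda|<\theta_m$, where
\begin{equation}
    |\cH_{m,w}(\lambda)|\leq C|t|^ke^{-c|t|^{1/8}}\leq Ce^{-|\Re\lambda|}.
    \label{eq:H-bound}
\end{equation}
It is positive on $\R$, since $J(w,z)>0$ for $z\geq0$, $z\neq1$.  Cauchy's
estimate gives
\begin{equation}
    |\cH_{m,w}'(\lambda)|\leq Cm\,e^{-|\Re\lambda|},
    \qquad|\Im\lambda|\leq\theta_m^-.
    \label{eq:H-derivative}
\end{equation}

\section{Synthesis of a prescribed error}
\label{sec:synthesis}

\subsection{Isolating the bottom of the well}

A finite difference in $w$ removes the contribution of everything except the
region where $U(x)=x^{2m}$.  Put $N=m^2$, and define $w_i$ and $c_i$, for
$0\leq i\leq N+1$, by
\[
    w_i=2^{i-4N},\qquad \sum_ic_ix^i=\prod_{j=0}^N(1-2^{-j}x).
\]
Then $w_i\leq2^{1-3N}$, $\sum_i|c_i|<5$, and
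\begin{equation}
    \sum_ic_iw_i^\zeta=w_0^\zeta\prod_{j=0}^N(1-2^{\zeta-j}),\qquad\zeta\in\C.
    \label{eq:difference}
\end{equation}
In particular, this combination annihilates polynomials in $w$ of degree at
most $N$.  Write $\cH_i=\cH_{m,w_i}$, and set
\[
    \psi(z)=\sum_ic_i\Phi(w_i+z),\qquad
    \cH^\circ(\lambda)=t^k\int_\R\psi(h_t(x))\dd x.
\]
Expansion in powers of $w_i/z$ shows that
\begin{equation}
    |\psi(z)|\leq C\bigl(2^{1-3N}/|z|\bigr)^N
    \qquad\text{for }|z|\geq2^{2-3N},\ z\notin(-\infty,0].
    \label{eq:psi}
\end{equation}
By Lemma~\ref{lem:cone}, $\cH^\circ$ is holomorphic for
$|\Im\lambda|<\theta_m$.

\begin{lemma}[Comparison with the homogeneous model]
\label{lem:model}
For $|\Im\lambda|<\theta_m$,
\[
    \Bigl|\sum_ic_i\cH_i(\lambda)-\cH^\circ(\lambda)\Bigr|
    \leq C\,2^{-m^4}e^{-|\Re\lambda|}.
\]
\end{lemma}

\begin{proof}
Suppose first that $\varrho=\max\{x^2,|t|\}>2^{-m}$.  By Lemma~\ref{lem:cone},
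$w\mapsto J(w,U_t(x))$ is holomorphic on a disc $|w|\leq c2^{-N}$, and it is
bounded there by $C|1-U_t(x)|$.  Subtracting its Taylor polynomial of degree
$N$ gives
\[
    \Bigl|\sum_ic_iJ(w_i,U_t)\Bigr|
    \leq C(C2^{-2N})^{N+1}|P_tq_m|\leq2^{-N^2}|P_tq_m|.
\]
Also $|h_t|\geq c\varrho^m\geq c2^{-N}$, so \eqref{eq:psi} gives
$|\psi(h_t)|\leq2^{-N^2}\min\{1,\varrho^{-m}\}$.

Suppose next that $\varrho\leq2^{-m}$.  The function
$J(w,z)-\Phi(w+z)$ is holomorphic for $|w|<1$, and therefore
$\sum_ic_iJ(w_i,U_t)=\psi(U_t)+O(2^{-N^2})$.  The difference $U(\xi)-\xi^{2m}$
vanishes on $[-1,1]$ and is $O(\xi^{2m})$ elsewhere, so
$|U_t-h_t|\leq\exp(-c2^m)$.  By Lemma~\ref{lem:cone}, $\psi'=O(m^2)$ on the
segment from $U_t$ to $h_t$.  Hence $\psi(U_t)-\psi(h_t)=O(2^{-N^2})$.

Integrate these bounds in $x$, using Lemma~\ref{lem:decay}, and multiply by
$|t|^k$.
\end{proof}

\subsection{An explicit Mellin transform}

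We use the convention
$\widehat G(\omega)=\int_\R G(\lambda)e^{i\omega\lambda}\dd\lambda$.

\begin{proposition}[Nonvanishing of the transform]
\label{prop:mellin}
The function $\widehat{\cH^\circ}$ extends holomorphically to
$|\Im\omega|\leq1$, where
\[
    |\widehat{\cH^\circ}(\omega)|
    \geq e^{-Cm^2}(1+|\omega|)^{-3}e^{-\pi|\omega|/m}.
\]
\end{proposition}

\begin{proof}
Let $n(y)=(\E(y+Z)^{2m})^{1/(2m)}$, so that $h_t(\sqrt t\,y)=t^mn(y)^{2m}$.
Put $z=k+i\omega$ and $\zeta=(z+\frac12)/m$.  Then $\Re z\geq1$ and
$1/m\leq\Re\zeta\leq\frac12$.  The substitution $r=t^mn(y)^{2m}$ gives the
absolutely convergent product
\[
    \widehat{\cH^\circ}(\omega)
    =\frac1m\int_0^\infty\psi(r)r^{\zeta-1}\dd r\,\int_\R n(y)^{-2z-1}\dd y.
\]
Since $\psi''(r)=\sum_ic_i/(w_i+r)$, for $0<\Re\beta<1$ we have
\[
    \int_0^\infty\psi''(r)r^{\beta-1}\dd r
    =\frac{\pi}{\sin\pi\beta}\sum_ic_iw_i^{\beta-1}.
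\]
This identity continues to $\beta=\zeta+2$, because
$\psi''(r)=O(r^{-N-2})$ at infinity.  Two integrations by parts and
\eqref{eq:difference} now give
\begin{equation}
    \boxed{\;
    \widehat{\cH^\circ}(\omega)
    =\frac{\pi\,w_0^{\zeta+1}\prod_{j=0}^N(1-2^{\zeta+1-j})}
          {m\,\zeta(\zeta+1)\sin\pi\zeta}\,
      \int_\R n(y)^{-2z-1}\dd y.\;}
    \label{eq:mellin}
\end{equation}
The factor with $j=1$ has modulus at least $c/m$, and the product of the other
factors has modulus at least $c$.  Moreover $|w_0^{\zeta+1}|\geq2^{-8N}$ and
$|\sin\pi\zeta|\leq e^{\pi|\omega|/m}$.

For the last integral we use convexity.  By Minkowski's inequality, the even
function $n$ is convex.  It increases strictly on $[0,\infty)$, and its slope
tends to one.  Its inverse $y(r)$, defined for $r\geq n_0=n(0)$, is thus
concave, with $y'(r)=1+\varsigma((r,\infty))$ for a positive measure
$\varsigma$ on $(n_0,\infty)$.  By Fubini's theorem,
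\[
    2z\,n_0^{2z}\int_0^\infty n(y)^{-2z-1}\dd y
    =1+\int\bigl(1-(n_0/r)^{2z}\bigr)\,\varsigma(\mathrm dr).
\]
The right side has real part at least one.  Since $1\leq n_0\leq\sqrt{2m}$,
the integral in \eqref{eq:mellin} has modulus at least $(2m)^{-k-1}/|z|$.
\end{proof}

\subsection{Deconvolution on a half-strip}

For complex $\lambda$, convolution means
$(\cH*\rho)(\lambda)=\int_\R\cH(\lambda-\nu)\rho(\nu)\dd\nu$.

\begin{proposition}[Synthesis]
\label{prop:synthesis}
Let $a\in\R$, and let $E$ be real and holomorphic on $S(a,\theta_m^+)$, with
$|E|\leq v$.  There is a continuous function $\rho:\R\to\R$ such that
$|\rho|\leq e^{Cm^2}v$ and
\[
    \Bigl|\sum_ic_i\,\cH_i*\rho-E\Bigr|\leq e^{-m^3}v
    \qquad\text{on }S(a+3m^{-1/4},\theta_m^-).
\]
\end{proposition}

\begin{proof}
Put $\vartheta=(1+\eta/2)\pi/m$ and $d=m^{-1/4}$.  By
Proposition~\ref{prop:mellin}, the function
$1/(2\cosh(\vartheta\omega)\widehat{\cH^\circ}(\omega))$ is holomorphic for
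$|\Im\omega|\leq1$.  Its modulus there is at most
$e^{Cm^2}(1+|\omega|)^3e^{-\eta\pi|\omega|/(2m)}$.  Shifting the inversion
integral to $\Im\omega=\pm1$ shows that it is the transform of a real
continuous function $\cT$ with $|\cT(\nu)|\leq e^{Cm^2-|\nu|}$.  Thus
\[
    \cH^\circ*\cT=\cK,\qquad
    \cK(\lambda)=\frac1{4\vartheta\cosh(\pi\lambda/(2\vartheta))},
\]
first on $\R$ and then, by continuation, for $|\Im\lambda|<\theta_m$.

Introduce the entire cutoff
\[
    \chi(\lambda)=\int_{-\infty}^0\phi\bigl(z+m^2(\lambda-a-2d)\bigr)\dd z,
\]
and put $\epsilon=\exp(Cm^2-m^{7/2}/2)$.  In the strip
$|\Im\lambda|\leq\vartheta$ we have $|\chi|\leq e^{Cm^2}$ everywhere,
$|\chi|\leq\epsilon$ when $\Re\lambda=a+d$, and $|1-\chi|\leq\epsilon$ when
$\Re\lambda\geq a+3d$.  Define
\[
    G(\nu)=\mathbf 1_{\{\nu>a+d\}}
    \bigl[(\chi E)(\nu+i\vartheta)+(\chi E)(\nu-i\vartheta)\bigr],
    \qquad \rho=\cT*G.
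\]
Then $\rho$ is real and continuous, and $|\rho|\leq e^{Cm^2}v$.

For $\lambda\in S(a+3d,\theta_m^-)$, the residue theorem gives
\[
    (\chi E)(\lambda)=\frac1{2\pi i}\int_{\partial S(a+d,\vartheta)}
    \frac{\pi}{2\vartheta}\,
    \frac{(\chi E)(\xi)}{\sinh(\pi(\xi-\lambda)/(2\vartheta))}\dd\xi.
\]
The horizontal sides contribute $\cK*G=\cH^\circ*\rho$, and the vertical side
contributes $O(\epsilon v(\lambda))$.  Hence
$|\cH^\circ*\rho-E|\leq C\epsilon v$.  By Lemma~\ref{lem:model}, replacing
$\cH^\circ$ with $\sum_ic_i\cH_i$ costs at most $2^{-m^4}e^{Cm^2}v$.  The sum
of the two errors is less than $e^{-m^3}v$ for large $m$.
\end{proof}

\section{Inserting wells into the tail}
\label{sec:insertion}

Fix $f$, $a_*$ and $\theta$ as in Proposition~\ref{prop:seed}.  Constants may
now depend on these data, and so does the large threshold $m_*>2\pi/\theta$.

\subsection{Approximate additivity}

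A \emph{well} is specified by a center $x_j>1$, a width $\ell_j>0$, an integer
order $m_j\geq m_*$, and a floor $w^{(j)}\in[2^{-4m_j^2},\frac12]$.  We attach
to it the numbers
\[
    K_j=\frac{x_j}{\ell_j},\qquad \nu_j=\log\ell_j^2,\qquad
    \alpha_j=\frac{f(x_j)}{1+w^{(j)}},\qquad
    \gamma_j=\alpha_j\ell_j^{2k+1},
\]
and call $\gamma_j$ its \emph{strength}.  A countable family of wells is
\emph{admissible} if
\begin{equation}
    \max\bigl\{2^{40m_j^2},\,(\log x_j)^B\bigr\}\leq K_j\leq x_j^2
    \label{eq:admissible}
\end{equation}
for each $j$, and the intervals $|x-x_j|\leq\ell_jK_j^{1/4}$ are disjoint.  The
family defines
\begin{equation}
    F(x)=f(x)-\sum_j\alpha_j\,q_{m_j}\!\left(\frac{x-x_j}{\ell_j}\right).
    \label{eq:F}
\end{equation}
All the $x_j$ and $K_j$ are large when $m_*$ is large.  Disjointness gives
$\sum_j\alpha_j\ell_j<\infty$, so the series converges in $L^1$ and
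$\int F=1$.

\begin{lemma}[Additivity of separated wells]
\label{lem:additivity}
For every admissible family the following hold.
\begin{enumerate}[label=(\roman*)]
\item $0<F\leq2f$.  If all centers are at least $L$, then $|F-f|\leq C/L$ on
$[-L/2,L/2]$.
\item If all orders are at most $m$, then $I_F(e^{-\lambda})$ is holomorphic on
$S(a_*,\theta_m)$.  If $F'$ is obtained by deleting a set $\mathcal J$ of
wells, then on this half-strip
\[
    \Bigl|t^k(I_{F'}-I_F)(1/t)
      -\sum_{j\in\mathcal J}\gamma_j\cH_{m_j,w^{(j)}}(\lambda-\nu_j)\Bigr|
    \leq C\sum_{j\in\mathcal J}\gamma_jK_j^{-1/4}e^{-|\Re\lambda-\nu_j|},
\]
provided that $\sum_{j\in\mathcal J}\gamma_j<\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\lambda\in S(a_*,\theta_m)$ and $x\in\Gamma_t$.  In Steps 1 and 2 we also
allow $t=0$ and $x\in\R$, in which case the orders may be unbounded.  Put
\[
    Y=e+|x|+|t|,\qquad \xi_j=\frac{x-x_j}{\ell_j},\qquad
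    \tau_j=\frac t{\ell_j^2},\qquad D_j=|\Re\xi_j|+|\tau_j|.
\]
The $j$th well contributes $-\alpha_jP_{\tau_j}q_{m_j}(\xi_j)$ to $P_tF(x)$.
Call it \emph{active} at $(x,t)$ if $D_j<K_j^{1/4}$.  In that case
$|t|\leq x_j^2K_j^{-7/4}$, so $\sqrt{|t|}\,\Lambda<x_j/4$, while
$\Re x>x_j/2$.  Hence $x$ is real.  By disjointness, at most one well is
active.

\emph{Step 1: inactive wells.}
For an inactive well, \eqref{eq:contour} and \eqref{eq:admissible} give
$Y+x_j\leq Cx_j^2D_j$ and $\log x_j\leq D_j^{4/B}$.  Consequently
$\Lambda^2\leq\log^2(Y+x_j)\leq CD_j^{1/32}$.  Since
$(\Im\xi_j)^2\leq\Lambda^2|\tau_j|$ and $D_j$ is large, Lemma~\ref{lem:decay}
yields
\begin{equation}
    |P_{\tau_j}q_{m_j}(\xi_j)|\leq(Y+x_j)^{-10k}e^{-cD_j^{1/8}}.
    \label{eq:inactive}
\end{equation}
The interval of the $j$th well has length at least $x_j^{-1/2}$, so at most
$Cr^{3/2}$ centers lie below $r$.  The inactive contributions therefore have
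total modulus at most
\begin{equation}
    CY^{-2k-4}\sum_jx_j^{-4}\leq CY^{-2k-4}/\inf_jx_j.
    \label{eq:inactive-sum}
\end{equation}

\emph{Step 2: the active well.}
If no well is active, then Proposition~\ref{prop:seed}(i) and
\eqref{eq:inactive-sum} give $\Re P_tF(x)\geq cY^{-2k-1}$.  At $t=0$ we get
$|F-f|\leq f/2$ in the same way, from $f\geq cY^{-2k-1}$.

Suppose that well $j$ is active.  Then
$|x-x_j|+\sqrt{|t|}\leq2x_jK_j^{-3/4}$, and $|f'|\leq Cf(x_j)/x_j$ on
$[x_j/2,2x_j]$.  The integral of $|\phi_t(x-\cdot)|$ outside that interval is
at most $C\exp(-cK_j^{7/4})\leq f(x_j)/K_j$.  The bound
\eqref{eq:inactive-sum} is also $O(f(x_j)/K_j)$.  Thus the seed and all
inactive wells together contribute
\begin{equation}
    f(x_j)(1+\epsilon),\qquad |\epsilon|\leq CK_j^{-1/2}.
    \label{eq:flat}
\end{equation}
With $U$ of order $m_j$, it follows that
\[
    P_tF(x)=\alpha_j\bigl(w^{(j)}+U_{\tau_j}(\xi_j)+O(K_j^{-1/2})\bigr).
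\]
The error term is much smaller than $w^{(j)}\geq K_j^{-1/10}$.  At $t=0$ we
have $0\leq U\leq9/8$, which proves $0<F\leq2f$.  The rest of (i) follows from
\eqref{eq:inactive-sum}.  For $t\neq0$, Lemma~\ref{lem:cone} shows that,
whether or not a well is active,
\begin{equation}
    \dist\bigl(P_tF(x),(-\infty,0]\bigr)\geq cY^{-2k-2},\qquad|P_tF(x)|\leq C.
    \label{eq:off-cut}
\end{equation}
These bounds remain valid if an inactive contribution is multiplied by a
number in $[0,1]$.  Lemma~\ref{lem:continuation} gives the holomorphy in (ii).

\emph{Step 3: deleting one well.}
Let $\mathcal J=\{j\}$, and drop the index from all quantities except $x_j$.
Write $p=P_tF'$ and $p+\delta=P_tF$.  Since $\int_{\Gamma_t}\delta\dd x=0$,
\[
    (I_{F'}-I_F)(1/t)=\int_{\Gamma_t}
    \bigl[\Phi(p+\delta)-\Phi(p)-(1+\log f(x_j))\delta\bigr]\dd x.
\]
Where the well is inactive, \eqref{eq:off-cut} bounds the integrand by
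$C|\delta|\log(Y+x_j)$.  By \eqref{eq:inactive}, this part of the integral is
at most $C\alpha x_j^{-3}e^{-c|\tau|^{1/8}}$.  Note that
$x_j^{-3}\leq\ell/K$.

Where the well is active, $p$ is given by \eqref{eq:flat}.  With
$z=P_\tau q(\xi)/(1+w)$, the integrand equals
\[
    f(x_j)\bigl[\Phi(1+\epsilon-z)-\Phi(1+\epsilon)+z\bigr].
\]
At $\epsilon=0$ this is $\alpha J(w,U_\tau(\xi))$.  The
$\epsilon$-derivative of the bracket is
$\log(1+\epsilon-z)-\log(1+\epsilon)$, which is $O(|z|\log K)$ by
Lemma~\ref{lem:cone}.  By Lemma~\ref{lem:decay}, setting $\epsilon=0$ and then
extending the integral to all $\xi\in\R$ costs at most
$C\alpha\ell K^{-1/4}e^{-c|\tau|^{1/8}}$.  Altogether,
\[
    (I_{F'}-I_F)(1/t)=\alpha\ell\left(\int_\R J(w,U_\tau(\xi))\dd\xi
    +O\bigl(K^{-1/4}e^{-c|\tau|^{1/8}}\bigr)\right).
\]
Multiplication by $t^k=\ell^{2k}\tau^k$ proves (ii) for one well.

Subfamilies of an admissible family are admissible, so the general case
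follows by deleting wells one at a time.  For fixed $t$, the passage to the
limit is justified by $L^1$ convergence in \eqref{eq:F}, the bound in (i), and
dominated convergence on $\Gamma_t$.
\end{proof}

\subsection{Realizing a positive superposition}

To separate wells of different orders, we reserve for order $m$ the zone
\[
    \cZ_m=\bigcup_{l\in\mathbb Z}
    \Bigl(e^l\bigl(1+\tfrac1{m+1}\bigr),\ e^l\bigl(1+\tfrac1m\bigr)\Bigr).
\]
These zones are pairwise disjoint.

\begin{proposition}[Placement]
\label{prop:placement}
Let $m\geq m_*$ and $0<\beta\leq e^{-m^3}L^{A/2}$.  Let $\rho_0,\dots,\rho_{N+1}$
be continuous functions on $\R$ with $\beta v/2\leq\rho_i\leq2\beta v$.
Suppose that $F'$ is defined by an admissible family with orders less than $m$
and intervals outside $\cZ_m$.  Then one can add wells of order $m$, with
intervals in $\cZ_m$ and centers at least $L$, so that the enlarged family is
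admissible and its density $F$ satisfies
\[
    \Bigl|t^k(I_{F'}-I_F)(1/t)-\sum_i\cH_i*\rho_i\Bigr|
    \leq e^{-m^3/(12k)}\beta v\qquad\text{on }S(a_*,\theta_m^-).
\]
\end{proposition}

\begin{proof}
Divide $[-4m,\infty)$ into blocks $[4n,4n+4]$, $n\geq-m$.  The bound on $\beta$
and the choice of $A$ give
\begin{equation}
    K_{(n)}:=(\beta v(4n))^{-2/(4k+1)}
    \geq e^{m^3/(2k+1)}(L^2+16n^2)^B.
    \label{eq:K}
\end{equation}
Since $|\log K_{(n+1)}-\log K_{(n)}|<1$, the integers
$l_n=\lfloor2n+\log K_{(n)}\rfloor$ increase strictly.  Let $Z_n$ be the
component of $\cZ_m$ with $l=l_n$.

Consider a well of order $m$ with center $x\in Z_n$ and with $\nu$ in the $n$th
block.  Its ratio $K$ is comparable to $K_{(n)}$, and
\[
    \log x\leq2|n|+\log K_{(n)}+1,\qquad x^2\geq K^2e^{-4m}.
\]
For large $m_*$, \eqref{eq:K} therefore implies \eqref{eq:admissible}, as well
as $x\geq L$ and $1\leq W(\log x^2)\leq K^{1/4}$.  The strength of the well is
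$\gamma=K^{-2k-1}W(\log x^2)/(1+w)$, so
\begin{equation}
    cK_{(n)}^{-1/2}\leq\frac{\gamma}{\beta v(4n)}\leq CK_{(n)}^{-1/4}.
    \label{eq:strength}
\end{equation}
Its interval has length $2xK^{-3/4}$.  We can thus fix at least
$cm^{-2}K_{(n)}^{3/4}$ possible centers in $Z_n$ so that the intervals of any
such wells placed at distinct centers are disjoint and lie in $Z_n$.

For each $i$, start at $\nu=4n$ and proceed as follows.  Take an unused center,
the width $e^{\nu/2}$, and the floor $w_i$.  These determine a strength
$\gamma$.  If $\int_\nu^{4n+4}\rho_i<\gamma$, stop.  Otherwise insert this
well, define $\nu'$ by $\int_\nu^{\nu'}\rho_i=\gamma$, and continue from
$\nu'$.  By \eqref{eq:strength}, all values of $i$ together use at most
$Cm^2K_{(n)}^{1/2}$ centers, so the supply is not exhausted.  Also
$\nu'-\nu\leq CK_{(n)}^{-1/4}$ at each step, and the mass of $\rho_i$ left at
the end of the block is at most $CK_{(n)}^{-1/4}\beta v(4n)$.  The total
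strength over all blocks is at most $\sum_i\int\rho_i<\infty$.

Apply Lemma~\ref{lem:additivity}(ii), and compare the resulting sum with
$\sum_i\cH_i*\rho_i$ by means of \eqref{eq:H-bound} and
\eqref{eq:H-derivative}.  The error from the $n$th block is at most
\[
    Cm^3K_{(n)}^{-1/4}\beta v(4n)e^{-|\Re\lambda-4n|}.
\]
By \eqref{eq:K}, these errors sum to at most
$Cm^3e^{-m^3/(8k+4)}\beta v(\lambda)$.  Because $\Re\lambda>a_*$, the first
bound in \eqref{eq:H-bound} shows that the omitted range $\nu<-4m$ contributes
at most $Cm^2\exp(-ce^{m/2})\beta v(\lambda)$.  Since $8k+4<12k$, the
proposition follows.
\end{proof}

\section{Exact correction}
\label{sec:correction}

\begin{theorem}[Removing a positive deficit]
\label{thm:correction}
Let $f$, $a_*$ and $\theta$ be as in Proposition~\ref{prop:seed}.  There are
$\delta>0$ and $L_0$ with the following property.  Let $L\geq L_0$ and
$a\geq a_*$.  Suppose that $I_*(e^{-\lambda})$ is real and holomorphic on
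$S(a,\theta)$, and that on this half-strip
\begin{equation}
    \bigl|t^k(I_f-I_*)(1/t)-v(\lambda)\bigr|\leq\delta v(\lambda).
    \label{eq:deficit}
\end{equation}
Then there is a probability density $F$ such that
\[
    I_F(s)=I_*(s)\qquad\text{for }0<s\leq e^{-a-1}.
\]
Moreover $0<F\leq2f$, and $|F-f|\leq C/L$ on $[-L/2,L/2]$.
\end{theorem}

\begin{proof}
\emph{Step 1: parameters.}
Choose a large integer $m_0\geq m_*$, independent of $L$ and $a$.  Put $a_0=a$
and
\[
    m_{r+1}=\lceil(1+3\eta)m_r\rceil,\qquad
    a_{r+1}=a_r+3m_r^{-1/4},\qquad \delta_r=\exp(-m_r^{5/2}).
\]
For large $m_0$ we have $a_r<a+1$ for every $r$, and
\begin{equation}
    \theta^+_{m_{r+1}}\leq\theta^-_{m_r},\qquad
    9\eta\,m_r^3\leq m_{r+1}^3-m_r^3\leq13\eta\,m_r^3.
    \label{eq:parameters}
\end{equation}
Write $\cH_{r,i}$ for the kernels $\cH_i$ of order $m_r$, and define
\[
    V_r=\sum_i\cH_{r,i}*v,\qquad
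    \beta_0=\Bigl(\sum_i\int_\R\cH_{0,i}\Bigr)^{-1},\qquad
    \beta_r=\beta_0e^{m_0^3-m_r^3}.
\]
The function $\beta_rV_r$ is the deficit reserved for stage $r$.  On $\R$, the
weight $v$ agrees with $v_\C(\lambda)=(L^2+\lambda^2)^{-A/2}$.  Hence
\[
    V_r(\lambda)=\sum_i\int_\R\cH_{r,i}(\nu)\,v_\C(\lambda-\nu)\dd\nu
\]
is holomorphic in the fixed strip $|\Im\lambda|<1$, where
$|V_r|\leq Cm_r^2v$.  As $L\to\infty$, both $v_\C/v$ and $\beta_0V_0/v$ tend to
one uniformly on this strip.  Set $\delta=\delta_0/2$, and take $L_0\geq A$ so
large that for $L\geq L_0$
\[
    |\beta_0V_0-v|\leq\delta v,\qquad \beta_0e^{m_0^3}\leq L^{A/2}.
\]
The second inequality says that $\beta_r\leq e^{-m_r^3}L^{A/2}$ for all $r$.

\emph{Step 2: induction.}
We construct densities $F_r$, starting from $F_0=f$.  The wells of $F_r$ have
orders $m_0,\dots,m_{r-1}$ and lie in the corresponding zones.  The error
$E_r(\lambda)=t^k(I_{F_r}-I_*)(1/t)$ is to be holomorphic on
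$S(a_r,\theta^+_{m_r})$ and to satisfy there
\begin{equation}
    |E_r-\beta_rV_r|\leq\delta_r\beta_rv.
    \label{eq:induction}
\end{equation}
For $r=0$ this follows from \eqref{eq:deficit}.  Given $F_r$, put
\[
    G=E_r-\beta_rV_r-\beta_{r+1}V_{r+1}.
\]
By \eqref{eq:parameters},
$|\beta_{r+1}V_{r+1}|\leq Cm_r^2e^{-9\eta m_r^3}\beta_rv$, so
$|G|\leq2\delta_r\beta_rv$.  Proposition~\ref{prop:synthesis} supplies a real
$\rho$ with
\[
    |\rho|\leq2\delta_re^{Cm_r^2}\beta_rv\leq\tfrac1{10}\beta_rv,
    \qquad
    \Bigl|\sum_ic_i\cH_{r,i}*\rho-G\Bigr|\leq e^{-m_r^3}\beta_rv,
\]
the second bound holding on $S(a_{r+1},\theta^-_{m_r})$.  The functions
$\rho_i=\beta_rv+c_i\rho$ lie between $\beta_rv/2$ and $2\beta_rv$.  On the
same half-strip,
\[
    \Bigl|\sum_i\cH_{r,i}*\rho_i-(E_r-\beta_{r+1}V_{r+1})\Bigr|
    \leq e^{-m_r^3}\beta_rv.
\]
Let $F_{r+1}$ be given by Proposition~\ref{prop:placement} with $F'=F_r$.  Then
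\[
    |E_{r+1}-\beta_{r+1}V_{r+1}|
    \leq2e^{-m_r^3/(12k)}\beta_rv
    \leq2e^{-(1/(12k)-13\eta)m_r^3}\beta_{r+1}v
    \leq\delta_{r+1}\beta_{r+1}v,
\]
because $13\eta<1/(24k)$.  In view of \eqref{eq:parameters}, this is
\eqref{eq:induction} for $r+1$.

\emph{Step 3: the limit.}
The union of all the families is admissible.  Let $F$ be its density.  The
stated bounds on $F$ follow from Lemma~\ref{lem:additivity}(i).  We have
$F_r\to F$ in $L^1$ and $F_r\leq2f$.  For real $t>0$, the integrands in
\eqref{eq:entropy} therefore converge pointwise and are dominated by the
integrable function $C(P_tf)^{1/2}$.  Thus $I_{F_r}(s)\to I_F(s)$.  For real
$\lambda\geq a+1$, \eqref{eq:induction} gives
$|E_r|\leq Cm_r^2\beta_rv\to0$.
\end{proof}

\section{Completion of the proofs and consequences}
\label{sec:completion}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Necessity is \eqref{eq:gaussian-bound}.  An analytic germ satisfying the bound
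either is the Gaussian curve or satisfies \eqref{eq:germ} for some $k\geq2$ and
$c>0$.  It therefore suffices to prove the last assertion, with $\sigma=1$.
Put $b=c/(2k)$ and
\[
    I_*(s)=\frac12\int_0^sg=\frac12\log(1+s)-bs^k+O(s^{k+1}).
\]
Take $W$ from Proposition~\ref{prop:seed}.  Let $f$ equal $\phi$ for $|x|<x_0$
and the tail \eqref{eq:seed} for $|x|\geq x_0$.  Then add, on $[-1,1]$, the
polynomial of degree less than $2k$ that restores the Gaussian moments of
orders $0,\dots,2k-1$.  This polynomial tends to zero as $x_0\to\infty$, so $f$
is a seed for large $x_0$.

Take $a_*=0$, a small $\theta$, and $L=L_0$.  By
Proposition~\ref{prop:seed}(ii),
\[
    t^k(I_f-I_*)(1/t)=\lambda^{-A}(1+o(1))=v(\lambda)(1+o(1)).
\]
Hence \eqref{eq:deficit} holds for large $a$, and
Theorem~\ref{thm:correction} gives $I_F=I_*$ near zero.  Differentiation shows
that the MMSE of $F$ is $g$, including at $s=0$ by continuity.  The moment
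bounds follow from $F\leq2f$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:density}]
Choose an integer $k>p/2$, and take $W$ from Proposition~\ref{prop:seed} with
$b=1$.  Seeds with this tail are dense.  Indeed, one may approximate a law by a
finite Gaussian mixture, replace the mixture density by \eqref{eq:seed} for
$|x|\geq x_0$, renormalize the remaining part, and let $x_0\to\infty$.

Fix such a seed $f$, and put $a=-\log s_0-1$ and $a_*=a-1$.  Choose $\theta$ so
that Proposition~\ref{prop:seed} holds with $2\theta$.  Let $\delta$ and $L_0$
be given by Theorem~\ref{thm:correction} for $\theta$, and take $L\geq L_0$ so
large that $|v_\C-v|\leq\delta v/3$.  We regard $v$ and $v_\C$ as functions of
$s$ on the compact convex sector
$\Sigma=\{|s|\leq e^{-a},\ |\arg s|\leq\theta\}$, with value zero at $s=0$.
The function
\[
    h(s)=s^{-k}\bigl(I_f(s)-\Pi_f(s)+s^k\bigr)-v_\C
\]
is continuous on $\Sigma$, holomorphic inside, and $o(v)$ as $s\to0$.  Since
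$|\epsilon/(s+\epsilon)|\leq1$ on $\Sigma$, it follows that
\[
    \Bigl|h(s)-\frac{s\,h(s)}{s+\epsilon}\Bigr|\leq\frac\delta3v
\]
for a small enough $\epsilon>0$.  By Mergelyan's theorem
\cite[Theorem~20.5]{Rudin}, a function continuous on $\Sigma$ and holomorphic
inside is a uniform limit of polynomials.  We apply this to
$h(s)/(s+\epsilon)$, and symmetrize to obtain real coefficients.  As $|s|/v$ is
bounded, there is a real polynomial $P$ with $|h-sP|\leq2\delta v/3$.

The polynomial $I_*=\Pi_f-s^k+s^{k+1}P$ now satisfies \eqref{eq:deficit}.  The
density $F$ given by Theorem~\ref{thm:correction} has MMSE $2I_*'$ on
$[0,s_0]$.  As $L\to\infty$, dominated convergence gives
$\int(1+|x|^p)|F-f|\to0$.  This proves (i).

If $X$ has density $F$ and $\tau=1/s_0$, then differentiating
\eqref{eq:add-noise} shows that $X+\sqrt\tau Z'$ has rational MMSE on all of
$[0,\infty)$.  The input $X$ is not Gaussian, since its MMSE is a nonzero
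polynomial on an interval, and so neither is $X+\sqrt\tau Z'$.  Taking $s_0$
large proves (ii).
\end{proof}

\begin{example}[An explicit rational curve]
The function $I_*(s)=\frac12\log(1+s)-(s/(1+s))^k$ is, by
Theorem~\ref{thm:main}, the mutual information of some $X$ near zero.  For all
large $\tau$, \eqref{eq:add-noise} shows that
$(X+\sqrt\tau Z')/\sqrt{1+\tau}$ has mutual information
\[
    \frac12\log(1+s)-(1+\tau)^{-k}\Bigl(\frac s{1+s}\Bigr)^k,\qquad s\geq0.
\]
This is \eqref{eq:explicit} with $\varepsilon=2k(1+\tau)^{-k}$.
\end{example}

\begin{proof}[Proof of Corollary~\ref{cor:formal}]
Necessity follows from \eqref{eq:gaussian-bound}.  By the Borel--Ritt theorem
\cite[\S9]{Wasow}, every formal power series is the asymptotic expansion of a
function $g$ holomorphic in a sector about the positive axis.  Replace $g$ by
$\frac12(g(s)+\overline{g(\bar s)})$.  If the series satisfies the stated
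condition and is not the Gaussian one, then \eqref{eq:germ} holds and
Theorem~\ref{thm:main} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bounded}]
Normalize $X$ to mean zero and variance one.  As in \cite{Zhang}, let
$Q(s,z)=\E e^{zX-sX^2/2}$.  Then
\[
    I_X(s)=\frac s2-\int_\R\phi_s(z)\,\Phi(Q(s,z))\dd z.
\]
For small complex $s$ and real $z$, boundedness of $X$ gives $\Re Q>0$ and
$|\Phi(Q)|\leq Ce^{C|z|}$.  Thus $I_X$ is holomorphic in a small sector.  Taylor
expansion of $\Phi(Q)$ at the origin gives an asymptotic expansion there in
integer powers of $s$.  For $s>0$, the difference $\frac12\log(1+s)-I_X(s)$ is
the relative entropy of $Y_s$ with respect to $N(0,1+s)$.  By Pinsker's
inequality it is at least $c|\E e^{i\sqrt sX}-e^{-s/2}|^2$, which vanishes only
to finite order because $X$ is bounded and not Gaussian.  Differentiating the
expansion in a smaller sector gives \eqref{eq:germ} for $g=\mmse_X$, and
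Theorem~\ref{thm:main} provides $X'$.

Equality at every SNR after adding noise follows from \eqref{eq:add-noise}.
Gaussian convolution is injective, and $X$ is bounded while $X'$ is not, so the
two smoothed laws are incongruent.
\end{proof}

\begin{remark}[The cumulant formulas]
The input with MMSE $1-2s$ has variance one and all moments of order less than
four.  It does not satisfy the familiar formula $\mmse_X'(0)=-\Var(X)^2$, which
is stated in \cite[Proposition~9]{GWSV} under finite variance alone.  The
formulas at the endpoint $s=0$ need more moments than are assumed there, as one
can see without our construction.  Let $X$ be symmetric with
$\Pp\{X>x\}\sim x^{-3}$, and let $\Omega=\{Y_s>\log(1/s)\}$.  The
Cauchy--Schwarz inequality gives
\[
    \Var(X)-\mmse_X(s)\geq\frac{\E[X\mathbf 1_\Omega]^2}{\Pp(\Omega)}
    \geq\frac{c\sqrt s}{\log(1/s)}
\]
for small $s$, so the derivative at zero is $-\infty$.
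\end{remark}

The results show that the divergence found in \cite{Zhang} depends on the tails
of the input.  Once power-law tails are allowed, the zero-SNR expansion obeys
no constraint other than the Gaussian bound.  We have not located the exact
boundary between the two regimes.  Our seeds have an infinite moment, and we
leave open whether finiteness of all moments is enough to restore rigidity.

\appendix

\section{Detailed estimates for the seeds}
\label{app:seeds}

We prove Proposition~\ref{prop:seed}.  Until the last step, $W$ is any function
of the form \eqref{eq:seed}.  Unless stated otherwise, $|t|$ is large,
$|\arg t|\leq1/(100k)$, and $y$ lies in the double sector
$|\arg(\pm y)|\leq1/(100k)$, which contains $\Gamma_t/\sqrt t$.

\subsection{Bulk and tail}

Let $\mu_j$ be the moments of $f$ and $\He_j$ the probabilists' Hermite
polynomials.  Define $p$, $Q$ and $G$ by
\[
    p(y)=\sqrt t\,P_tf(\sqrt t\,y)=\phi(y)Q(y)+t^{-k}G(y),\qquad
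    Q(y)=\sum_{j<2k}\frac{\mu_j\He_j(y)}{j!\,t^{j/2}}.
\]
Put $T(y)=y^{-2k-1}W(\lambda+2\log y)$ and
$G_n=\sum_{j<n}T^{(2j)}/(2^jj!)$.  We claim that, for each fixed $n\geq1$,
\begin{equation}
    G(y)=O(\Lambda^k),\qquad
    G(\pm y)=G_n(y)+O(\Lambda^k|y|^{-2n})\quad\text{for }\Re y\geq4.
    \label{eq:G}
\end{equation}

With $z=\xi/\sqrt t$, we have $t^{-k}G(y)=\int R(y,z)f(\xi)\dd\xi$, where
\[
    R(y,z)=\phi(y-z)-\phi(y)\sum_{j<2k}\frac{z^j\He_j(y)}{j!}.
\]
Let $r=\max\{1,|y|/2\}$.  For $|z|\leq r$, Taylor's formula gives
$|R|\leq C|z|^{2k}e^{-c|y|^2}$, and the integral of $\xi^{2k}f(\xi)$ over this
range is $O((\Lambda+\log r)^k)$.  For $|z|>r$, the Hermite terms contribute
$O(|t|^{-k}\Lambda^ke^{-c|y|^2})$, because $j<2k$.  Consequently
\[
    G(y)=\int\bigl(\phi(y-z)+\phi(y+z)\bigr)T(z)\dd z
    +O(\Lambda^ke^{-c|y|^2}),
\]
where the integral runs along the ray $|z|>r$, $\arg z=-\frac12\arg t$.  This
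proves the first bound for bounded $y$.  For $\Re y\geq4$, we may discard
$\phi(y+z)$ and move the ray to the half-line $y+[-|y|/2,\infty)$, with an
error of the same form.  There $T^{(2n)}=O(\Lambda^k|y|^{-2n})$, and Taylor
expansion of $T$ at $y$ proves \eqref{eq:G}.

On $\Gamma_t/\sqrt t$ there are now three ranges.  In the first two,
$y$ is real and $Q=1+O(|t|^{-1/3})$.
\begin{itemize}
\item For $|y|\leq\sqrt\Lambda$, we have $\phi(y)\geq c|t|^{-1/2}$ and
$p=\phi\,(1+o(1))$.
\item For $\sqrt\Lambda\leq|y|<\Lambda$, \eqref{eq:G} with $n=k+2$ gives
$G(\pm y)=T(y)(1+o(1))$ when $\Re y>0$.  Both $\phi Q$ and $t^{-k}G$ then have
argument at most $1/10$ in modulus.
\item For $|y|\geq\Lambda$, the same statements hold for $G$, while
$|\phi Q|\leq e^{-|y|^2/4}$ is negligible in comparison with $t^{-k}G$.
\end{itemize}
These bounds prove part (i) for large $|t|$.  When $t$ ranges over a compact
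subset of the right half-plane, $P_tf(x)/f(x)\to1$ uniformly as
$x\to\pm\infty$.  For bounded $x$ and bounded $|t|\geq e^{a_*}$, part (i)
follows from continuity and positivity at real points, once $\theta$ is small.

\subsection{Reduction to the tail integral}

Since $\int p=\int\phi Q=1$ and $\int y^2p=1+\mu_2/t$, we have
\[
    I_f(1/t)=\frac{\mu_2}{2t}
    -\int_{\Gamma_t/\sqrt t}\Bigl(p\log\frac p\phi-t^{-k}G\Bigr)\dd y,
\]
where $\log(p/\phi)$ means $\log p+y^2/2+\frac12\log2\pi$.  On
$[-\Lambda,\Lambda]$ the integrand equals
\begin{equation}
    \phi\,\Phi(Q)+t^{-k}G\log Q+\phi Q\,\bigl(\Phi(1+z)-z\bigr),
    \qquad z=\frac{t^{-k}G}{\phi Q}.
    \label{eq:three-terms}
\end{equation}
Expand the first term in powers of $t^{-1/2}$.  Odd powers integrate to zero by
parity.  Its integral is therefore $\Pi^0(1/t)+O(|t|^{-k-1/4})$ for a real
polynomial $\Pi^0$ of degree at most $k$.  We set
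$\Pi_f(s)=\mu_2s/2-\Pi^0(s)$.

If the $\mu_j$, $j<2k$, are the standard Gaussian moments, then $Q$ is a
truncation of the expansion of $\phi_{1+1/t}/\phi$.  The omitted term of order
$t^{-k}$ is a multiple of $\He_{2k}$.  At that order it enters $\Phi$ linearly
and integrates to zero.  Hence $\Pi_f$ is then the Taylor polynomial of
$\frac12\log(1+s)$.

The second term in \eqref{eq:three-terms} integrates to $O(|t|^{-k-1/4})$.
Over $|y|\leq\sqrt\Lambda$ the third is $O(\phi|z|^2)$, and its integral is
$O(|t|^{1-2k})$.  For the remaining range, put
\[
    \Psi(u)=(1+e^{-u})\log(1+e^u)-1,\qquad
    u(y)=\frac{y^2}2-k\lambda+\log\bigl(\sqrt{2\pi}\,G(y)\bigr).
\]
The function $\Psi$ continues holomorphically to
$\{|\Im u|\leq1\}\cup\{\Re u\geq1\}$, where its derivative is bounded.  The
third term in \eqref{eq:three-terms} is $t^{-k}G\,\Psi(u-\log Q)$.  For
$|y|\geq\Lambda$, the full integrand is $t^{-k}G\,\Psi(u)+O(e^{-c|y|^2})$.  We
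conclude that
\begin{equation}
    I_f(1/t)=\Pi_f(1/t)-t^{-k}\mathcal I(\lambda)+O(|t|^{-k-1/4}),\qquad
    \mathcal I(\lambda)=\int_{|y|\geq\sqrt\Lambda}G\,\Psi(u)\dd y,
    \label{eq:reduction}
\end{equation}
with the integral taken along $\Gamma_t/\sqrt t$.  In this range
$|\Psi(u)|\leq C|y|^2$ and $|G|\leq C|y|^{-2k-1}(\Lambda+\log|y|)^{k-1}$.  Thus
$\mathcal I(\lambda)=O(1)$.

\subsection{Choice of the logarithmic corrections}

Let $\lambda$ now be real.  By \eqref{eq:G}, for $n$ large enough we may
replace $G(\pm y)$ by $G_n(y)$ in $\mathcal I$, also inside $u$, with error
$O(\lambda^{-2A-3})$.  The two half-lines then contribute equally.  Put
$y^2=2k\lambda r$.

Call a function of $(\lambda,r)$, with $\lambda$ large and $r$ bounded away
from zero, \emph{regular} if for every $M$ it has the form
\[
    \sum_{j<M}\lambda^{-j}\,\Theta_j(\log\lambda,\log r,1/r)
    +O\bigl(\lambda^{-M}\log^{C_M}(\lambda r)\bigr)
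\]
with polynomials $\Theta_j$, and if these expansions can be differentiated
repeatedly by $r\partial_r$.  Taylor's formula in the nonnegative quantity
$\lambda^{-1}\log(2k\lambda r)$ shows that
\[
    G_n(y)=W_0\lambda^{k-1}y^{-2k-1}g_1(\lambda,r),
\]
where $g_1\geq\frac12$ is regular with leading term one.  Hence $\log G_n$ is
regular.  Define $r'$ by $u=k\lambda(r'-1)$, that is,
\[
    r'=r+\frac1{k\lambda}\log\bigl(\sqrt{2\pi}\,G_n\bigr).
\]
This change of variable has derivative $1+o(1)$ uniformly.  Successive
substitution shows that $\lambda(r-r')$ is a regular function of
$(\lambda,r')$.  Therefore
\[
    \mathcal I(\lambda)=\frac{W_0}{(2k)^k\lambda}
    \int_{1/(2k)+o(1)}^\infty(r')^{-k-1}g_2(\lambda,r')\,
    \Psi\bigl(k\lambda(r'-1)\bigr)\dd r'+O(\lambda^{-2A-3}),
\]
where $g_2$ is regular with leading term one.

Write $\Psi(u)=(u-1)\mathbf 1_{\{u>0\}}+\Psi_0(u)$, so that
$\Psi_0(u)=O(e^{-|u|/2})$.  Against the first part, the expansion of $g_2$ can
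be integrated term by term, since $k\geq2$.  Against $\Psi_0$, we expand
$(r')^{-k-1}g_2$ at $r'=1$ and integrate in $u$.  The result is
\[
    \mathcal I(\lambda)=\sum_{j=0}^{2A+2}R_j(\log\lambda)\lambda^{-j}
    +O(\lambda^{-2A-5/2})
\]
for real polynomials $R_j$.

For $j\geq1$, the polynomial $W_j$ first occurs in $g_1$ through the term
$\lambda^{-j}W_j(\log\lambda)/W_0$.  It affects the change of variable only one
order later, so its first occurrence in $g_2$ is the same.  Since
$k\int_1^\infty r^{-k-1}(r-1)\dd r=1/(k-1)$, we obtain
\[
    R_j=\frac{W_j}{(k-1)(2k)^k}
    +\bigl(\text{a polynomial determined by }W_0,\dots,W_{j-1}\bigr),
\]
with no second term when $j=0$.  We can thus choose the $W_j$ successively so
that $R_0=b$, $R_A=-1$, and all other $R_j$ vanish.  This choice depends only
on $k$ and $b$, and $W_0>0$.

By \eqref{eq:reduction}, the holomorphic function
$t^k(I_f-\Pi_f)(1/t)+b-\lambda^{-A}$ is bounded on a half-strip and is
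$O(\lambda^{-2A-2})$ on the real axis.  We finish with the following case of
the two-constants theorem \cite[\S4.3]{Ransford}: a holomorphic function
bounded by $M_1$ in a disc, and by $M_2\leq M_1$ on the horizontal diameter, is
bounded by $\sqrt{M_1M_2}$ on the middle third of the vertical diameter.  Our
function is therefore $O(|\lambda|^{-A-1})$ on a thinner half-strip.  This
proves part (ii). \qed

\section{Summary of dependencies and choices}

The parameters are fixed in the following order.

\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item The integer $k$ determines $A$, $B$, $\eta$ and $\kappa$, and all
constants in Sections~\ref{sec:wells} and~\ref{sec:synthesis}.  Those two
sections do not involve the seed.

\item The coefficient $b$ determines the tail $W$.  We then choose $f$, $a_*$
and $\theta$, which determine $m_*$ and the constants in
Section~\ref{sec:insertion}.

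\item The initial order $m_0$ is chosen next, followed by $\delta$ and $L_0$.
These do not depend on the left endpoint $a$ or on the target.

\item For Theorem~\ref{thm:main}, we fix $L$ and obtain \eqref{eq:deficit} by
increasing $a$.  For Theorem~\ref{thm:density}, we fix $a$ and $L$ and obtain
\eqref{eq:deficit} by choosing the polynomial.
\end{enumerate}

\end{document}
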